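# A Planted Clique Barrier for Estimating the Noise Level in Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptively weighted nearest neighbor method (AWNN) of Sadhukhan, Paul and Dwivedi tunes itself by a fixed point iteration on the noise variance. We ask how accurately this iteration, or any efficient algorithm, can estimate that variance. Consider a matrix of proportional dimensions whose $n$ rows are $\lambda$-Hölder in a $d$-dimensional latent factor, and let $\beta=\lambda/d$. Under the planted clique conjecture (in its partite form when $\beta>1/2$), the best error attainable in polynomial time is $n^{-\xi^\star+o(1)}$, where $\xi^\star=\min\{4\beta,\max\{\frac12,\frac{2\beta}{2\beta+1}\}\}$. Exhaustive search is polynomially more accurate whenever $\beta>1/4$. Estimating this single scalar therefore has a statistical–computational gap. We also find the exact worst-case rate of the AWNN iteration, which reaches the exponent $\xi^\star$ only at $\beta=1/2$.

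## 1 Introduction

A method that tunes itself must first learn how noisy its data are. In nearest neighbor matrix completion, the noise variance $\sigma^2$ decides how many rows are worth averaging. It also sets the width of confidence intervals and the share of the observed variation that counts as signal.

AWNN [SPD25] is built around this number. Given a guess for $\sigma^2$, it computes weights from a convex program, replaces the guess by the mean squared residual, and repeats. The guarantees in [SPD25] take $\sigma^2$ as known, while the experiments there suggest that the iteration recovers it very accurately. How accurate is the iteration, and could another fast method do better?

One might expect a purely statistical answer, since estimating a scalar need not involve finding anyone's neighbors. We show that the obstruction is computational. For Lipschitz signals with two-dimensional row factors, exhaustive search estimates $\sigma^2$ to within about $n^{-2/3}$, and AWNN gets about $n^{-1/2}$. Any polynomial-time estimator with error $n^{-1/2-\eta}$ would detect planted cliques below the conjectured threshold.

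**Our Contributions**

- **(C1)** We prove a tight computational lower bound for estimating $\sigma^2$, by reduction from planted clique (Theorem 1). This is the main result. It extends to the common variance of a Gaussian mixture with many components (Corollary 2).
- **(C2)** We give a polynomial-time estimator that matches the lower bound without knowing $\lambda$ or $d$. An exhaustive variant beats the bound (Proposition 1, Corollary 1).
- **(C3)** We determine the worst-case error of the AWNN iteration up to constants, and bound the row-wise error of AWNN with the variance it actually computes (Theorem 2).

The table lists the exponent $\xi$ in the error $n^{-\xi+o(1)}$.

| Range of $\beta=\lambda/d$ | AWNN iteration | Best in polynomial time | Attained by exhaustive search |
|---|---|---|---|
| $(0,1/8]$ | $\frac{2\beta}{2\beta+1}$ | $4\beta$ | $4\beta$ |
| $(1/8,1/4]$ | $\frac{2\beta}{2\beta+1}$ | $\frac12$ | $\frac12$ |
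| $(1/4,1/2]$ | $\frac{2\beta}{2\beta+1}$ | $\frac12$ | $\frac{4\beta}{4\beta+1}$ |
| $(1/2,1]$ | $\frac12$ | $\frac{2\beta}{2\beta+1}$ | $\frac{4\beta}{4\beta+1}$ |

**Related Work**

Choosing neighbor weights by minimizing a bias–variance bound appears in [AL16], and alternating between a fit and its residual variance is familiar from the scaled lasso [SZ12]. With observed covariates, minimax rates for the variance are given in [WBCL08, SGWH20]. For matrices, the usual estimators are spectral [TB99, KN09, GD14]. The risk bound in [Aza18] for the median singular value estimator does not go below $n^{-1/2}$. Minimax estimation of the noise level from a single high-dimensional sample is studied in [She26]. We know of no earlier computational lower bound for the noise level in the factor model.

Reductions from planted clique typically compare a planted signal with pure noise [BR13, MW15, BBH18, BB20]. Our problem requires comparing two planted models. Low-degree lower bounds for such comparisons appear in [RSWY23, SGSW26], and [RSWY23] asks, for its community-counting problem, whether a reduction is possible.

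Our proof borrows three ideas. Gaussianizing a graph and spreading its clique by orthogonal maps come from [MW15, BBH18, BB20]. Moment-matched priors go back at least to [LNS99]. Lemma 2 is a Gaussian version of an idea of Nagda and Raghavendra [NR25], who amplify a planted clique distinguisher by removing its low-degree part and applying a noise operator. The new steps are Lemma 1 and an argument that exchanges polynomially many planted components one at a time.

**Organization**

Section 2 sets up the problem and states the two lemmas behind the reduction. Section 3 gives the estimators and the theorems. All proofs are in the appendix.

## 2 Problem set-up and Motivation

We observe $X_{i,j}=\theta_{i,j}+\epsilon_{i,j}$ for those $(i,j)\in[n]\times[m]$ with $A_{i,j}=1$. Write $\Theta=(\theta_{i,j})$, and write $X_i,\theta_i,\epsilon_i$ for rows. Throughout, $m=\lfloor\gamma n\rfloor$. The parameters $\gamma,L>0$, $M\ge3$, $p,\lambda\in(0,1]$ and $d\in\mathbb N$ are fixed, and constants $c,C$ may depend on them.

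**Assumption 1 (Noise and missingness).** The $\epsilon_{i,j}$ are i.i.d. with mean zero, variance $\sigma^2$ and sub-Gaussian norm at most $M$. The $A_{i,j}$ are i.i.d. $\mathrm{Ber}(p)$. The arrays $\epsilon$, $A$ and $\Theta$ are independent, and $|\theta_{i,j}|\le M$.

**Assumption 2 (Non-linear factor model).** We have $\theta_{i,j}=f(u_i,v_j)$, where $|f(x)-f(x')|\le L\|x-x'\|_\infty^\lambda$. The unobserved $u_i$ are i.i.d. uniform on $[0,1]^d$.

As in [SPD25], the column factors $v_j$ are unrestricted. Let $\mathcal P_n$ be the class of models satisfying both assumptions. In lower bounds we take $v_j=j$ and $|f|\le L/2$, so only smoothness in $u$ needs checking.

For $p=1$, the AWNN iteration is as follows. Put $D_{i,i'}=\|X_i-X_{i'}\|_2^2/m$ and $\kappa=2\log(2m/\delta)$, with $\delta\in(0,1)$ fixed. For a guess $s>0$, let $w^{(i)}(s)$ minimize
$$\kappa s\|w\|_2^2+\sum_{i'\ne i}w_{i'}(D_{i,i'}-2s)$$
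over probability vectors $w\in\mathbb R^n$. Set $\widehat\theta_i(s)=\sum_{i'}w^{(i)}_{i'}(s)X_{i'}$. Starting from $s_0$ equal to one tenth of the sample variance of the entries of $X$, iterate
$$s_{t+1}=\frac1{nm}\sum_{i=1}^n\|X_i-\widehat\theta_i(s_t)\|_2^2. \tag{1}$$

The *planted clique problem* is to distinguish $G(n,1/2)$ from the same graph with a clique added on $K$ random vertices. In the *partite* version [BB20], the vertices are split into $K$ known parts of equal size, and the clique has one random vertex in each part.

**Assumption 3 (Planted clique conjecture).** For every $\eta>0$, no randomized polynomial-time test has both error probabilities tending to zero along a sequence $(n,K)$ with $n\to\infty$ and $K\le n^{1/2-\eta}$.

As is customary for reductions to continuous models [BBH18], algorithms may use real arithmetic, elementary functions, and uniform and Gaussian samples.

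### 2.1 Background and early insights

We first explain informally why the usual route to hardness fails. Suppose the rows form $k$ equal groups whose means have independent entries of variance $\tau$. It is tempting to confuse this model with pure noise of variance $\sigma^2+\tau$. However, the groups shift the statistic $\sum_{i\ne i'}\langle X_i,X_{i'}\rangle^2/m^2$ by about $n^2\tau^2/k$, while its fluctuations are of order one. So the signal is easy to detect once $\tau\gg\sqrt k/n$, which is already the accuracy of exhaustive search.

We must therefore compare two models that both visibly contain signal, but in different amounts. The first lemma supplies their building blocks.

Call a Lipschitz map $b:[0,1]^d\to\mathbb R^\ell$ that vanishes on the boundary a *type*. Here $\ell$ is any finite dimension. For $\Delta\ge0$, define the array
$$Y^{b,\Delta}_{i,j}=\langle b(u_i),g_j\rangle+\sqrt\Delta\,z_{i,j},$$
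where the uniform points $u_i$, the vectors $g_j\sim\mathcal N(0,I_\ell)$ and the scalars $z_{i,j}\sim\mathcal N(0,1)$ are independent.

**Lemma 1 (Smooth signal can imitate noise).** For every $J$ there are $\Delta\in(0,1]$, types $b_1=0,b_2,\dots,b_R$ with $\|b_a(u)\|_2\le1$, and strictly positive probability vectors $\pi^0,\pi^1$ such that
$$\sum_a\pi^0_a\,\mathbb E\,P(Y^{b_a,0})=\sum_a\pi^1_a\,\mathbb E\,P(Y^{b_a,\Delta})$$
for every polynomial $P$ of degree at most $J$ in the entries of the array. The same holds if types are instead defined as measurable maps with finitely many values.

We will place one block in each of $k$ cells of the latent cube and exchange the blocks one at a time. An accurate variance estimator then notices some single exchange, but only with advantage about $1/k$. That is too small to contradict Assumption 3 directly. By Lemma 1, however, the advantage cannot come from low-order terms in the signal, and an advantage of this kind can be amplified.

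Let $Z$ denote a standard Gaussian matrix. For $F:\mathbb R^{n\times n}\to[0,1]$ and a matrix $B$, consider the function $x\mapsto\mathbb EF(xB+Z)$. Let $\mathrm{Rem}_F(B)$ be the difference, at $x=1$, between this function and its degree-$J$ Taylor polynomial at $0$.

**Lemma 2 (A Taylor remainder yields a strong test).** Fix $J$ and let $0<r\le n^{-3/J}$. Let $F$ be the acceptance probability of a randomized polynomial-time algorithm. From this algorithm and $r$ one obtains a randomized polynomial-time test with two properties.

1. It accepts $Z$ with probability $O(n^{-2})$.
2. It accepts $B/r+Z$ with probability $1-O(n^{-1/J})$, for every $B$ with $\max_{i,j}|B_{i,j}|\le r$ and $|\mathrm{Rem}_F(B)|\ge1/n$.

The lemmas are proved in Appendices S.1 and S.2.

## 3 Algorithm and Theoretical guarantees

Our estimators look for a set of row contrasts with little energy. Signal can only increase the expected energy, so a penalized minimum selects among the candidates.

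> **Algorithm 1: Minimum contrast estimate of $\sigma^2$**
>
> **Input:** the observed entries, $p$, and a constant $C_1=C_1(M,p,\gamma)$.
>
> 1. Set $\widetilde X_{i,j}=A_{i,j}X_{i,j}/p$ and $G=\frac1m\big[\widetilde X\widetilde X^\top-(1-p)\,\mathrm{diag}(\widetilde X\widetilde X^\top)\big]$.
> 2. Consider the following orthogonal projections $Q$ on $\mathbb R^n$, for $1\le k\le n/2$.
>    - *Pairs:* $Q$ projects onto some $e_i-e_{i'}$, and $\mathrm{pen}(Q)=C_1\sqrt{\log n/n}$.
>    - *Subspaces:* $Q=I-P$ with $\mathrm{rank}\,P=k$, and $\mathrm{pen}(Q)=C_1(k+\log n)/n$.
>    - *Partitions:* $Q=I-P$, where $P$ averages within the groups of a partition of $[n]$ into $k$ groups, and $\mathrm{pen}(Q)=C_1(\sqrt{k\log n}+\log n)/n$.
> 3. Minimize $\mathrm{tr}(QG)/\mathrm{tr}\,Q+\mathrm{pen}(Q)$.
>
> **Output:** the minimum $\widehat\sigma^2_{\rm poly}$ over pairs and subspaces, or the minimum $\widehat\sigma^2_{\rm exh}$ over all three families.

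For given $k$, the best subspace yields the mean of the $n-k$ smallest eigenvalues of $G$. Hence $\widehat\sigma^2_{\rm poly}$ takes polynomial time. The three families correspond to the classical difference, principal component and $k$-means estimators.

### 3.1 Upper bounds

The first guarantee needs no structure on $\Theta$.

**Proposition 1.** Under Assumption 1, for $C_1$ large enough and with probability at least $1-C/n$, each of the two estimators satisfies
$$0\le\widehat\sigma^2-\sigma^2\le2\min_Q\Big\{\frac{\|Q\Theta\|_F^2}{m\,\mathrm{tr}\,Q}+\mathrm{pen}(Q)\Big\},$$
where $Q$ ranges over the families that the estimator uses.

**Corollary 1.** Uniformly over $\mathcal P_n$, with probability $1-o(1)$,
$$|\widehat\sigma^2_{\rm poly}-\sigma^2|\le C\min\Big\{\Big(\frac{\log n}{n^2}\Big)^{2\beta}+\sqrt{\frac{\log n}n},\ n^{-\frac{2\beta}{2\beta+1}}\Big\}=n^{-\xi^\star+o(1)}.$$
If $\beta>1/4$, then also $|\widehat\sigma^2_{\rm exh}-\sigma^2|\le C(\log n/n^2)^{2\beta/(4\beta+1)}$.

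See Appendix S.3 for both proofs.

### 3.2 The computational barrier

**Theorem 1.** Suppose Assumption 3 holds, in its partite version if $\beta>1/2$. For every $\eta>0$, no randomized polynomial-time estimator satisfies
$$\inf_{\mathcal P_n}\ \mathbb P\big(|\widehat\sigma^2-\sigma^2|\le n^{-\xi^\star-\eta}\big)\ge\tfrac23\qquad\text{for all large }n.$$
This remains true if the noise is known to be Gaussian with $\sigma^2\in[1,2]$.

The proof is in Appendix S.4. With Corollary 1, the theorem identifies $\xi^\star$ as the polynomial-time exponent. For $\beta>1/4$ we have $4\beta/(4\beta+1)>\xi^\star$, which gives the gap. The partite conjecture is needed only when $d=1$ and $\lambda>1/2$.

The same argument applies to the standard model of clustering.

**Corollary 2.** Fix $\alpha\in(0,1)$. Let the fully observed rows be i.i.d. from a mixture of at most $n^\alpha$ Gaussians with common covariance $\sigma^2I_m$, where $\sigma^2\in[1,2]$ and the means lie in $[-M,M]^m$. Then $\sigma^2$ can be estimated with exponent $1-\alpha/2$ by exhaustive search, and with exponent $\max\{1/2,1-\alpha\}$ in polynomial time. Under Assumption 3 (partite if $\alpha\le1/2$), no polynomial-time estimator has a larger exponent.

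### 3.3 The AWNN iteration

Write $r_n=(\log n/n)^{2\beta/(2\beta+1)}$ and $\bar r_n=r_n+\sqrt{\log n/n}$.

**Theorem 2.** Let $p=1$. Uniformly over models in $\mathcal P_n$ with $\sigma^2\ge1/M$, with probability $1-o(1)$, the iterates (1) satisfy
$$|s_t-\sigma^2|\le C\bar r_n\quad\text{and}\quad\max_i\frac1m\|\widehat\theta_i(s_t)-\theta_i\|_2^2\le C\bar r_n\qquad\text{for all }t\ge2\log n.$$
Conversely, there are such models in which, with probability $1-o(1)$, $|s_t-\sigma^2|\ge c\bar r_n$ for all $t\ge2\log n$.

The proof is in Appendix S.5. The iteration is accurate enough to preserve the row-wise rate that [SPD25] state for known $\sigma^2$, up to logarithms. As a variance estimator it has two biases. For $\beta<1/2$, unfitted signal can inflate the residuals. For $\beta\ge1/2$, neighbors chosen because their noise resembles that of the target row can deflate them.

**Remark 1 (Scope).** Theorem 1 determines exponents and leaves subpolynomial factors open. It is a worst-case statement over $f$ and the column factors, so additional column structure may allow faster rates. We do not treat $p\to0$ or non-proportional dimensions, and we make no optimality claim for $\widehat\sigma^2_{\rm exh}$.

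# Appendix

## S.1 Proof of Lemma 1

A monomial of degree at most $J$ involves at most $J$ rows and $J$ columns. By exchangeability, it suffices to match the vector $\mathcal M(b,\Delta)$ of mixed moments of degree at most $J$ of $(Y^{b,\Delta}_{i,j})_{i,j\le J}$.

Given the $u_i$, the columns of this array are independent centered Gaussians with covariance
$$\Gamma(b,\Delta)=\big(\langle b(u_i),b(u_{i'})\rangle\big)_{i,i'\le J}+\Delta I.$$
So $\mathcal M(b,\Delta)$ is the expectation of a fixed polynomial map of $\Gamma(b,\Delta)$, and it is continuous in $\Delta$.

Let $\mathcal A$ be the affine hull of $\{\mathcal M(b,0):b\text{ a type}\}$. It is finite-dimensional and hence closed. We claim that $\mathcal M(b,\Delta)\in\mathcal A$ for every $b$ and $\Delta$.

Cut the cube into $N^d$ equal subcubes. On the $l$-th, choose a Lipschitz function $\psi_l$ with values in $[0,1]$ that vanishes outside the subcube's interior and equals $1$ on a fraction $1-1/N$ of it. For finitely valued types, use the indicator instead. Then
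$$b^{(N)}=(b,\sqrt\Delta\,\psi_1,\dots,\sqrt\Delta\,\psi_{N^d})$$
is a type. With probability tending to one, $u_1,\dots,u_J$ fall in distinct subcubes, at points where the corresponding $\psi_l$ equals $1$. On that event $\Gamma(b^{(N)},0)=\Gamma(b,\Delta)$. These matrices are uniformly bounded, so $\mathcal M(b^{(N)},0)\to\mathcal M(b,\Delta)$. This proves the claim.

Choose types $b_1=0,b_2,\dots,b_R$ such that the vectors $\mathcal M(b_a,0)$ form an affine basis of $\mathcal A$, and put $\pi^1_a=1/R$. The point $\sum_a\pi^1_a\mathcal M(b_a,\Delta)$ lies in $\mathcal A$. Its barycentric coordinates $\pi^0_a$ tend to $1/R$ as $\Delta\to0$, so they are all positive for some $\Delta>0$.

Finally, replacing $(b_a,\Delta)$ by $(cb_a,c^2\Delta)$ preserves the identity and gives the required normalization. ∎

## S.2 Proof of Lemma 2

Let $h_\alpha$ be the orthonormal Hermite polynomials, indexed by multi-indices $\alpha$, and let $\widehat F_\alpha=\mathbb E[F(Z)h_\alpha(Z)]$. We use the standard identities
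$$\mathbb Eh_\alpha(B+Z)=\frac{B^\alpha}{\sqrt{\alpha!}},\qquad \mathbb EF(B+Z)=\sum_\alpha\widehat F_\alpha\frac{B^\alpha}{\sqrt{\alpha!}}. \tag{E.1}$$
The operator $T_rF(W)=\mathbb EF(rW+\sqrt{1-r^2}\,Z)$ satisfies $T_rh_\alpha=r^{|\alpha|}h_\alpha$. Define
$$\Lambda(W)=T_rF(W)-\sum_{|\alpha|\le J}r^{|\alpha|}\widehat F_\alpha h_\alpha(W).$$

*The test.* Reject if some $|W_{i,j}|>n$, which has exponentially small probability under either input. Otherwise, estimate $T_rF(W)$ and the at most $(n^2+1)^J$ coefficients $\widehat F_\alpha$ by Monte Carlo. Each is the mean of a variable that has second moment at most $1$ and costs one run of the algorithm. Also $|h_\alpha(W)|=O(n^J)$.

By Chebyshev's inequality, polynomially many runs give an estimate with $|\widehat\Lambda-\Lambda(W)|\le n^{-2}/2$, except with probability $n^{-2}$. Accept if $|\widehat\Lambda|>n^{-2}$.

*Pure noise.* By Parseval's identity,
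$$\mathbb E\Lambda(Z)^2=\sum_{|\alpha|>J}r^{2|\alpha|}\widehat F_\alpha^2\le r^{2J}\le n^{-6}.$$
Hence $\mathbb P(|\Lambda(Z)|>n^{-2}/2)\le4n^{-2}$, which gives the first property.

*Planted signal.* Put $F_B=F(B+\cdot)$, which also takes values in $[0,1]$. Then $T_rF(B/r+z)=T_rF_B(z)$. Splitting the Hermite expansion of $T_rF_B$ at degree $J$ gives
$$\Lambda(B/r+z)=P(z)+V(z),$$
where $P$ is a polynomial of degree at most $J$, $\mathbb EV(Z)=0$ and $\mathbb EV(Z)^2\le n^{-6}$. By (E.1), $\mathbb EP(Z)=\mathrm{Rem}_F(B)$. Therefore $\|P\|_{L^2}\ge1/n$.

The Carbery–Wright inequality [CW01] states that a nonzero polynomial of degree at most $J$ in standard Gaussians satisfies $\mathbb P(|P(Z)|\le x\|P\|_{L^2})\le CJx^{1/J}$, with $C$ universal. So, with probability $1-O(n^{-1/J})$, we have $|P(Z)|\ge2n^{-2}$ and $|V(Z)|\le n^{-2}/4$, and the Monte Carlo estimate is accurate. The test then accepts. ∎

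## S.3 Proofs of Proposition 1 and Corollary 1

Condition on $\Theta$. The matrix $E=\widetilde X-\Theta$ has independent centered entries with bounded sub-Gaussian norms. Since $\mathbb EG=\Theta\Theta^\top/m+\sigma^2I$, we have
$$m\,\mathrm{tr}(QG)=m\sigma^2\,\mathrm{tr}\,Q+\|Q\Theta\|_F^2+2\langle Q\Theta,E\rangle+\mathrm{tr}(QN), \tag{E.2}$$
where $N$ is the matrix $EE^\top-(1-p)\,\mathrm{diag}(EE^\top+2\Theta E^\top)$ minus its mean.

The Hanson–Wright inequality [RV13] bounds a centered quadratic form in such entries, with matrix $H$, by $C(\|H\|_F\sqrt x+\|H\|_{\rm op}x)$ with probability at least $1-2e^{-x}$.

Fix a projection $P$ of rank $k$. The quadratic part of $\mathrm{tr}(PN)$ has matrix $I_m\otimes(P-(1-p)\,\mathrm{diag}\,P)$. Its Frobenius norm is at most $\sqrt{km}$ and its operator norm is at most $1$. The linear part has coefficient norm at most $2M\sqrt{km}$. Thus, for fixed $P$ and $Q$, each of the bounds
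$$|\mathrm{tr}(PN)|\le C(\sqrt{knx}+x),\qquad|\langle Q\Theta,E\rangle|\le C\sqrt x\,\|Q\Theta\|_F \tag{E.3}$$
fails with probability at most $4e^{-x}$.

Taking $P=I$ gives $|\mathrm{tr}\,N|\le Cn\sqrt{\log n}$. Taking $k=1$ and $x=Cn$ over a $1/4$-net of the sphere gives $\|N\|_{\rm op}\le Cn$. We also have the standard bound $\|E\|_{\rm op}\le C\sqrt n$. All three hold with probability at least $1-C/n$.

We claim that, with probability at least $1-C/n$, every candidate satisfies
$$|2\langle Q\Theta,E\rangle+\mathrm{tr}(QN)|\le\|Q\Theta\|_F^2+m\,\mathrm{tr}(Q)\,\mathrm{pen}(Q). \tag{E.4}$$
In each case we absorb the linear term using $2ab\le a^2+b^2$.

- *Pairs.* Apply (E.3) with $P=Q$ and $x=4\log n$, and take a union bound.
- *Partitions.* There are at most $n^n$ of them. Apply (E.3) with $x=2n\log n$, and use $\mathrm{tr}(QN)=\mathrm{tr}\,N-\mathrm{tr}(PN)$ and $\mathrm{tr}\,Q\ge n/2$.
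- *Subspaces.* Here $|\mathrm{tr}(QN)|\le|\mathrm{tr}\,N|+Ckn$. Let $Q_k$ minimize $\|Q\Theta\|_F$ among projections of rank $n-k$. The matrix $(Q-Q_k)\Theta$ has rank at most $2k$ and Frobenius norm at most $2\|Q\Theta\|_F$. Applying (E.3) to each $Q_k$ gives
$$|\langle Q\Theta,E\rangle|\le\big(C\sqrt{\log n}+2\sqrt{2k}\,\|E\|_{\rm op}\big)\|Q\Theta\|_F\le C\sqrt{kn}\,\|Q\Theta\|_F.$$

This proves (E.4), and (E.2) then gives Proposition 1.

For the corollary, group the rows by a regular grid with $\lfloor k^{1/d}\rfloor^d$ cells. The resulting $Q$ is both a partition and a subspace candidate, and $\|Q\Theta\|_F^2/(m\,\mathrm{tr}\,Q)\le Ck^{-2\beta}$. For subspaces take $k\asymp n^{1/(2\beta+1)}$. For partitions take $k\asymp(n^2/\log n)^{1/(4\beta+1)}$, which is $o(n)$ when $\beta>1/4$.

For pairs, use a grid with $k\asymp n^2/\log n$ cells. Two rows share a cell except with probability at most $\exp(-\binom n2/k)=o(1)$. That pair has $\|Q\Theta\|_F^2/m\le C(\log n/n^2)^{2\beta}$. ∎

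## S.4 Proofs of Theorem 1 and Corollary 2

A test can mask entries itself, so we may take $p=1$. We call a quantity *negligible* if it is $O(n^{-C})$ for every $C$.

We use the following *splitting step* twice. Let $\phi,\phi'$ be densities, and let $\widetilde\phi$ be the density proportional to $(2\phi-\phi')_+$. Since $\int(2\phi-\phi')_+=1+\int(\phi'-2\phi)_+$,
$$\mathrm{TV}\big(\phi,\tfrac12\phi'+\tfrac12\widetilde\phi\big)\le\int_{\{\phi'>2\phi\}}\phi'. \tag{E.5}$$
To sample from $\widetilde\phi$, draw from $\phi$ and accept with probability $(1-\phi'/(2\phi))_+$. Each trial succeeds with probability at least $1/2$, so stopping after $n$ trials causes negligible error.

### The hard models

Fix $\xi\in[1/2,1)$ and $\eta\in(0,1/10)$. Apply Lemma 1 with $J=\lceil3/\eta\rceil$. Constants may now depend on $\xi$ and $\eta$. Set
$$\tau=n^{-\xi-4\eta},\qquad k=h^{-d}\asymp n^{1-\xi+\eta},$$
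where $1/h$ is an integer, and cut $[0,1]^d$ into $k$ cells of side $h$.

For a type $b$, let $\bar b$ consist of a compressed copy of $b$ on one half of the cube and a compressed copy of $-b$ on the other half. For uniform $u$, the vector $\bar b(u)$ has the law of $b(u)$ times an independent random sign.

Each cell has a *state* $\iota\in\{0,1\}$. Independently of the other cells, it draws $a\sim\pi^\iota$ and standard Gaussian vectors $g_1,\dots,g_m$. At a point $u$ of the cell with rescaled coordinate $u'\in[0,1]^d$, put
$$f(u,j)=\sqrt\tau\,\langle\bar b_a(u'),g_j\rangle.$$
Rows whose factor falls in the cell receive Gaussian noise of variance $1+\iota\Delta\tau$.

Let $\mathbb H_l$ be the law of $X$ when the first $l$ cells have state $1$ and the others have state $0$. The noise is i.i.d. with variance $1$ under $\mathbb H_0$, and i.i.d. with variance $1+\Delta\tau$ under $\mathbb H_k$.

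**Proposition 2.** Under Assumption 3 (partite if $\xi>1/2$), no randomized polynomial-time test has $\mathbb H_k(\text{accept})-\mathbb H_0(\text{accept})\ge1/4$ for all large $n$.

*Proof.* Suppose such a test exists, and let $n$ be a large power of two. For some $l\in[k]$,
$$\mathbb H_l(\text{accept})-\mathbb H_{l-1}(\text{accept})\ge\frac1{4k}. \tag{E.6}$$

**Step 1: isolating one cell.** Given all types and Gaussian vectors, the rows are i.i.d. from $\frac1k\sum_{l'}P_{l'}$, where $P_{l'}$ is the law of a row in cell $l'$. A cell of type $b_1=0$ and state $\iota$ has row law $\phi_\iota=\mathcal N(0,(1+\iota\Delta\tau)I_m)$. We have
$$\log\frac{\phi_0}{\phi_1}(x)=O(n\tau^2)+O\big(\tau\,\big|\|x\|_2^2-m\big|\big).$$
Since $\tau\le n^{-1/2-4\eta}$, the event $\{\phi_0>2\phi_1\}$ has negligible probability under $\phi_0$. By (E.5), we may replace $\phi_1$ in the cells other than $l$ by a mixture that gives weight $1/2$ to $\phi_0$.

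Let $\omega=\min(\pi^0_1,\pi^1_1)/4$ and $q=1/(\omega k)$. Except with negligible probability, at least $2\omega k$ of the other cells have type $b_1$. Together they contribute weight at least $\omega$ to $\phi_0$. The row law can then be written as
$$\omega\big[(1-q)\phi_0+qP_l\big]+(1-\omega)P',$$
where $P'$ depends only on the other cells and can be sampled efficiently.

Define an algorithm on $n\times m$ matrices as follows. It generates the other cells, rejecting if too few have type $b_1$. It replaces each input row independently, with probability $1-\omega$, by a draw from $P'$. It then runs the test. Let $F_l$ be its acceptance probability.

Suppose cell $l$ is drawn in state $\iota$ and the input rows are i.i.d. from $(1-q)\phi_0+qP_l$. Then the algorithm accepts with probability $\mathbb H_{l-1+\iota}(\text{accept})$, up to negligible error.

**Step 2: producing the cell from a rank-one signal.** Fix $a$ and $\iota$, and let $b_{a,1},\dots,b_{a,\ell}$ be the coordinates of $b_a$. Draw independent standard Gaussian $m\times n$ matrices $G_1,\dots,G_\ell$ and $G'_1,\dots,G'_n$, uniform points $u_i$, and random signs $\varsigma_i$. Set
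$$U_i=\frac{\varsigma_i}{C_0\sqrt n}\Big(\sum_{o=1}^{\ell}b_{a,o}(u_i)G_o+\sqrt{\iota\Delta}\,G'_i\Big).$$
For a large constant $C_0$, all $\|U_i\|_{\rm op}\le1$ except with probability $ne^{-n}$. On the exceptional event, reset every $U_i$ to zero.

Given $W\in\mathbb R^{n\times n}$, map its $i$-th row to $U_iW_i$ plus independent $\mathcal N(0,I-U_iU_i^\top)$ noise. Then run the algorithm of Step 1. Call the overall acceptance probability $F_{l,a,\iota}(W)$.

Let $y\in\mathbb R^n$ be a unit vector, and let $s\in\{0,\pm1\}^n$ have $\nu$ nonzero entries. The row maps send $x\,sy^\top+Z$ to $xV+Z'$. Here $V$ has rows $s_iU_iy$, and $Z'$ is standard Gaussian and independent of $V$. Hence
$$\varphi_{a,\iota,\nu}(x):=\mathbb EF_{l,a,\iota}(x\,sy^\top+Z)=\mathbb EF_l(xV+Z'). \tag{E.7}$$
The law of $(U_i)$ is invariant under permutations of $i$, individual sign changes, and a common orthogonal map on the right. So (E.7) depends on $(s,y)$ only through $\nu$.

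Apart from the reset, the rows of $C_0\sqrt n\,V$ on the support of $s$ have the law of rows of $Y^{b_a,\iota\Delta}$ multiplied by independent signs. Put $t=C_0\sqrt{n\tau}$. Then Step 1 gives
$$\mathbb H_{l-1+\iota}(\text{accept})=\mathbb E_{\nu\sim\mathrm{Bin}(n,q)}\sum_a\pi^\iota_a\,\varphi_{a,\iota,\nu}(t)+\text{negligible}.$$
Since $nq\asymp n^{\xi-\eta}$, we have $\nu\in[nq/2,2nq]$ except with negligible probability. By (E.6), some $\nu$ in this range satisfies
$$\sum_a\pi^1_a\varphi_{a,1,\nu}(t)-\sum_a\pi^0_a\varphi_{a,0,\nu}(t)\ge\frac1{5k}. \tag{E.8}$$

**Step 3: the Taylor polynomials cancel.** The matrix $V$ is bounded. By (E.1) and (E.7), the degree-$J$ Taylor polynomial of $\varphi_{a,\iota,\nu}$, evaluated at $t$, is
$$\sum_{|\alpha|\le J}(\widehat{F_l})_\alpha\,t^{|\alpha|}\,\frac{\mathbb EV^\alpha}{\sqrt{\alpha!}}.$$
The coefficients $(\widehat{F_l})_\alpha$ are at most $1$ in absolute value and do not depend on $(a,\iota)$.

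Without the reset, Lemma 1 shows that the $\pi^\iota$-average of each $\mathbb EV^\alpha$ is the same for $\iota=0$ and $\iota=1$. The independent signs preserve this equality. By Cauchy–Schwarz, the reset changes each moment by an exponentially small amount. There are polynomially many terms and $t$ is polynomially bounded, so the Taylor polynomials contribute a negligible amount to (E.8).

It follows that some tuple $(l,a,\iota,\nu)$ satisfies
$$|\mathrm{Rem}_{F_{l,a,\iota}}(t\,sy^\top)|\ge\frac1{11k}\ge\frac1n \tag{E.9}$$
for *every* unit vector $y$ and *every* $s\in\{0,\pm1\}^n$ with $\nu$ nonzero entries.

**Step 4: from a graph to a rank-one signal.** Let $\mu=1/\log n$. Apply (E.5) with $\phi=\mathcal N(0,1)$ and $\phi'=\mathcal N(\sqrt2\mu,1)$. The error is $e^{-c\log^2n}$, which is negligible.

Given a graph on $n$ vertices, for each $i<j$ draw $x_{i,j}$ from $\phi'$ if the edge is present and from $\widetilde\phi$ otherwise. With fresh standard Gaussians $z_{i,j}$, set
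$$W_{i,j}=\frac{x_{i,j}+z_{i,j}}{\sqrt2},\qquad W_{j,i}=\frac{x_{i,j}-z_{i,j}}{\sqrt2},\qquad W_{i,i}=z_{i,i}.$$
Then permute the columns uniformly at random. Without a clique, $W$ is within negligible total variation of $Z$.

Suppose there is a clique $S$ of size $K$, and condition on $S$ and its image $S'$ under the permutation. Up to negligible error, $W$ is $\mu\mathbf 1_S\mathbf 1_{S'}^\top+Z$ with the mean deleted along a uniform matching between $S$ and $S'$. The $\chi^2$-divergence of this law from the law without deletions is
$$\mathbb E e^{\mu^2\,\mathrm{fix}}-1\le\exp(e^{\mu^2}-1)-1=o(1).$$
Here $\mathrm{fix}$ counts the fixed points of a uniform permutation of $[K]$, and we used $\mathbb E\binom{\mathrm{fix}}j\le1/j!$. At a one-time cost of $o(1)$, we may therefore assume that $W=Z$ or $W=\mu\mathbf 1_S\mathbf 1_{S'}^\top+Z$.

For each integer $\nu\in[nq/2,2nq]$ we now define a matrix $W^{(\nu)}$ and an amplitude $t_\nu$.

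- *Case $\xi=1/2$.* Put $W^{(\nu)}=W$ and $t_\nu=\mu\sqrt\nu$. If $K=\nu$, the mean of $W^{(\nu)}$ has the form $t_\nu sy^\top$, where $s$ has $\nu$ nonzero entries. Note that $\nu\le n^{1/2-\eta/2}$ for large $n$.
- *Case $\xi>1/2$.* Use the partite problem, with $K$ the largest power of two not exceeding $n^{1/2-\eta}$. Let $H$ be the smallest power of two with $KH\ge2nq$. Then $H\asymp n^{\xi-1/2}$ and $H$ divides $n/K$. Split the rows of each part into blocks of size $H$, and multiply each block on the left by an orthogonal Hadamard matrix. In each part, exactly one block now carries signal, and its rows have means $\pm\mu H^{-1/2}\mathbf 1_{S'}$. Write $\nu=\nu_1+\dots+\nu_K$ with $0\le\nu_j\le H$. In every block of part $j$, keep the first $\nu_j$ rows and replace the rest by fresh noise. The result $W^{(\nu)}$ has mean $t_\nu sy^\top$, where $t_\nu=\mu\sqrt{K/H}$ and $s$ has $\nu$ nonzero entries.

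In both cases the noise remains standard Gaussian, the entries of the mean are at most $1$ in absolute value, and $t_\nu^2\asymp n^{1-\xi-\eta}/\log^2n$. Since $t^2\asymp n^{1-\xi-4\eta}$, we get $t/t_\nu\le n^{-\eta}\le n^{-3/J}$ for large $n$.

**Step 5: detecting the clique.** There are $O(k\cdot nq)=O(n)$ tuples $(l,a,\iota,\nu)$. For each, apply the test of Lemma 2 to $W^{(\nu)}$, with $F=F_{l,a,\iota}$ and $r=t/t_\nu$. Declare a clique if any of these tests accepts. This takes polynomial time.

Without a clique, the probability of declaring one is $O(n\cdot n^{-2})+o(1)=o(1)$.

With a clique, consider the tuple satisfying (E.9). When $\xi=1/2$, take the clique size $K$ to be its value of $\nu$. Lemma 2, applied conditionally on $(S,S')$ with $B=t\,sy^\top$, shows that the test for this tuple accepts with probability $1-o(1)$. This contradicts Assumption 3. ∎

### Proof of Theorem 1

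A function bounded by $A_0$ with Lipschitz constant $A_0/h$ has $\lambda$-Hölder constant at most $2A_0h^{-\lambda}$. We use this in both cases below.

*Case $\beta\ge1/8$.* Take $\xi=\xi^\star=\max\{1/2,2\beta/(2\beta+1)\}$. With probability $1-o(1)$, all Gaussian vectors defining $f$ have norm $O(\sqrt{\log n})$. The types vanish on cell boundaries, so the squared Hölder constant of each $f(\cdot,j)$ is then at most
$$C\tau k^{2\beta}\log n\le Cn^{-\xi-4\eta+2\beta(1-\xi)+2\eta}\log n=o(1).$$
Here we used $\beta\le1$ and $2\beta(1-\xi)\le\xi$. Also $\sup|f|=o(1)$, and $f$ is independent of the $u_i$.

Thus $\mathbb H_0$ and $\mathbb H_k$ are, up to $o(1)$, mixtures of models in $\mathcal P_n$ with variances $1$ and $1+\Delta\tau$. Suppose an estimator has error at most $n^{-\xi-5\eta}=o(\tau)$ with probability at least $2/3$. Thresholding it at $1+\Delta\tau/2$ gives a test with advantage $1/3-o(1)$, contradicting Proposition 2. Since $\eta$ can be arbitrarily small, the claim follows.

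*Case $\beta<1/8$.* No computational assumption is needed. For $z\in\mathbb Z^d$, define
$$\chi_z(u)=\prod_{o=1}^d\cos\Big(\frac\pi2\big(u_o/h-z_o\big)\Big)\,\mathbb I\big[|u_o/h-z_o|\le1\big],\qquad f(u,j)=\sqrt\tau\sum_zg_{z,j}\chi_z(u). \tag{E.10}$$
Then $\sum_z\chi_z^2=1$, each $\chi_z$ is $C/h$-Lipschitz, and at most $2^d$ of them are nonzero at any point.

Take i.i.d. standard Gaussian $g_{z,j}$, with $h^d=n^{-2-\eta}$ and $\tau=h^{2\lambda}/\log^2n$. With probability $1-o(1)$, the function $f$ satisfies the bounds defining $\mathcal P_n$.

Also with probability $1-o(1)$, the $u_i$ are pairwise more than $2h$ apart. Given such $u_i$, the entries of $\Theta$ are i.i.d. $\mathcal N(0,\tau)$. So this model with $\mathcal N(0,1)$ noise is within $o(1)$ in total variation of the model with $\Theta=0$ and $\mathcal N(0,1+\tau)$ noise. Since $\tau\gg n^{-4\beta-\eta}$, the claim follows. ∎

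### Proof of Corollary 2

Given the component labels, $\Theta$ has at most $n^\alpha$ distinct rows. Each family in Algorithm 1 therefore contains a $Q$ with $Q\Theta=0$, with $k\le n^\alpha$ for subspaces and partitions. Proposition 1 gives the upper bounds.

For the lower bound, use the finitely valued types of Lemma 1. The proof of Proposition 2 does not use smoothness, so it applies unchanged. Given $f$, the rows under $\mathbb H_0$ or $\mathbb H_k$ are i.i.d. from a mixture of $O(n^{1-\xi+\eta})$ Gaussians. Their means lie in $[-M,M]^m$ with probability $1-o(1)$.

Take $\xi=1/2$ if $\alpha>1/2$, and $\xi=1-\alpha+2\eta$ otherwise. For small $\eta$ and large $n$ there are at most $n^\alpha$ components. The thresholding argument above completes the proof. ∎

## S.5 Proof of Theorem 2

Put $\rho_{i,i'}=\|\theta_i-\theta_{i'}\|_2^2/m$ and $\zeta=C\sqrt{\log n/n}$. The following hold together with probability $1-o(1)$.

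1. By Bernstein's inequality, $|D_{i,i'}-\rho_{i,i'}-2\sigma^2|\le\zeta$ for all $i\ne i'$.
2. Each row $i$ has at least $\kappa/r_n$ other rows with $\rho_{i,i'}\le Cr_n$. This follows from Chernoff's bound on a grid, because $nr_n^{1/(2\beta)}=\log n/r_n\gg\log n$.
3. The initial value $s_0$ lies in $\mathcal I=[\sigma^2/20,C_2]$, for a constant $C_2\ge2\sigma^2$.
4. The noise matrix satisfies $\|\epsilon\|_{\rm op}\le C\sqrt n$.

The upper bound is deterministic on this event, so the dependence of the weights on the noise causes no difficulty.

**Upper bound.** Fix $s\in\mathcal I$ and a row $i$, and write $w=w^{(i)}(s)$. Adding a constant to all linear costs leaves the minimizer unchanged. The KKT conditions therefore give, for some level $\ell$,
$$w_{i'}=\frac{(\ell-c_{i'})_+}{2\kappa s},\qquad c_i=2(s-\sigma^2),\qquad c_{i'}=D_{i,i'}-2\sigma^2\quad(i'\ne i).$$
One of the rows in item 2 has weight at most $r_n/\kappa$. Hence $\ell\le Cr_n+\zeta+2sr_n\le C\bar r_n$. For $i'\ne i$, it follows that
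$$w_{i'}\le\frac{C\bar r_n}\kappa,\qquad w_{i'}>0\ \Rightarrow\ \rho_{i,i'}\le C\bar r_n,\qquad w_i\le\frac{C\bar r_n}\kappa+\frac{20(\sigma^2-s)_+}{\kappa\sigma^2}. \tag{E.11}$$

The vector $x=e_i-w$ has sum zero and $\|x\|_1\le2$. Thus $\|\sum_{i'}x_{i'}X_{i'}\|_2^2/m=-\frac12x^\top Dx$, and item 1 gives
$$\Big|\frac{\|X_i-\widehat\theta_i(s)\|_2^2}m-\mathbb B_i-\sigma^2\big(1-2w_i+\|w\|_2^2\big)\Big|\le2\zeta, \tag{E.12}$$
where $\mathbb B_i=\|\theta_i-\sum_{i'}w_{i'}\theta_{i'}\|_2^2/m$.

By convexity and (E.11), $\mathbb B_i\le C\bar r_n$. Moreover, $-2w_i\le\|w\|_2^2-2w_i\le\max_{i'\ne i}w_{i'}$. Averaging (E.12) over the rows shows that, whenever $s_t\in\mathcal I$,
$$-C\bar r_n-\frac{40}\kappa(\sigma^2-s_t)_+\le s_{t+1}-\sigma^2\le C\bar r_n.$$
Since $\kappa\to\infty$, the iterates stay in $\mathcal I$ and satisfy $|s_t-\sigma^2|\le C\bar r_n$ for all $t\ge\log n$.

For these $t$, (E.11) gives $\|w\|_\infty\le C\bar r_n/\kappa$. By item 4,
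$$\frac1m\|\widehat\theta_i(s_t)-\theta_i\|_2^2\le2\mathbb B_i+C\|w\|_2^2\le C\bar r_n.$$

For the lower bounds, let the noise be uniform on $\{\pm1\}$, so that $\sigma^2=1$. Let $t\ge\log n$ and $w=w^{(i)}(s_t)$.

**Lower bound for $\beta<1/2$.** Here $\zeta=o(r_n)$. Use (E.10) with signs $g_{z,j}$, and take $h^{2\lambda}=c_1r_n$ and $\tau=c_2h^{2\lambda}$. The constant $c_2$ is chosen small enough for Assumption 2.

Only $O(h^{-d})$ indices $z$ matter. Choose the signs so that $|\frac1m\sum_jg_{z,j}g_{z',j}|=o(1)$ uniformly over distinct such $z,z'$, as random signs do. Then
$$\frac1m\langle\theta_i,\theta_{i'}\rangle=\tau\Big(\sum_z\chi_z(u_i)\chi_z(u_{i'})+o(1)\Big).$$
The sum equals $1$ for $i'=i$, never exceeds $1$, and vanishes unless $\|u_i-u_{i'}\|_\infty\le2h$.

With probability $1-o(1)$, every row has at most $Cnh^d$ rows within this distance. Their total weight is at most $Cnh^dr_n/\kappa\le Cc_1^{1/(2\beta)}$, where $C$ does not depend on $c_1$. Choose $c_1$ so that this is at most $1/3$. Then
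$$\frac1m\Big\langle\theta_i,\ \theta_i-\sum_{i'}w_{i'}\theta_{i'}\Big\rangle\ge\frac\tau2,\qquad\frac1m\|\theta_i\|_2^2\le2\tau.$$
By Cauchy–Schwarz, $\mathbb B_i\ge\tau/8$. Since $w_i$ and $\zeta$ are $o(r_n)$, (E.12) gives $s_{t+1}-1\ge cr_n$.

**Lower bound for $\beta\ge1/2$.** Here $\bar r_n\asymp\sqrt{\log n/n}$. Take $\Theta=0$. For $i'\ne i$ we have $c_{i'}=-2g_{i'}$, where $g_{i'}=\langle\epsilon_i,\epsilon_{i'}\rangle/m$. Given $\epsilon_i$, these are independent averages of $m$ random signs.

Let $g=c\sqrt{\log n/n}$ with $c$ small. The standard lower bound on binomial tails gives $\mathbb P(g_{i'}\ge g)\ge n^{-1/8}$. So, with probability $1-o(1)$, every row $i$ has at least $n^{3/4}$ other rows with $g_{i'}\ge g$.

One of these rows has weight at most $n^{-3/4}$, so $\ell\le-2g+2\kappa s_tn^{-3/4}\le-g$. Every $i'\ne i$ with positive weight therefore has $g_{i'}\ge g/2$. Expanding the square and using item 4,
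$$\frac1m\|X_i-\widehat\theta_i(s_t)\|_2^2\le(1-w_i)^2(1-g)+C\|w\|_2^2\le1-g+\frac{C\bar r_n}\kappa\le1-\frac g2.$$
Hence $1-s_{t+1}\ge c\bar r_n$. ∎
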